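# A SPLITTING ALGORITHM IN UNIFORMLY CONVEX BANACH SPACES WITHOUT 2-UNIFORM SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan's splitting algorithm finds a fixed point of a strict pseudocontraction which is also a zero of the sum of an inverse-strongly accretive operator and an m-accretive operator. We show that, with suitable parameters, it converges weakly to such a point, if one exists, in every uniformly convex and uniformly smooth Banach space. This includes $L^p$ for $1<p<2$. The parameters are fixed in advance when the constraint set contains the domain of the m-accretive operator, and are selected from the observed residuals otherwise. When the constraint set is the whole space, a Fréchet differentiable norm can replace uniform smoothness. Among uniformly convex spaces with such a norm, step sizes bounded away from zero can work for all problems exactly when the space is 2-uniformly smooth.

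## 1. INTRODUCTION

In this paper, $B\neq\{0\}$ is a real uniformly convex Banach space with a Fréchet differentiable norm, $j$ is its normalized duality mapping, and $C\subset B$ is nonempty, closed and convex. Weak convergence is written $\rightharpoonup$.

A mapping $G:C\to B$ is *$\gamma$-inverse-strongly accretive*, where $\gamma>0$, if
$$\langle Gx-Gy,j(x-y)\rangle\ge\gamma\|Gx-Gy\|^2,\quad\forall x,y\in C.\tag{1.1}$$
Such a mapping is $1/\gamma$-Lipschitz. A mapping $T:C\to B$ is a *$\kappa$-strict pseudocontraction* if $I-T$ is $\kappa$-inverse-strongly accretive. A set-valued operator $M$ is *accretive* if $\langle u-v,j(x-y)\rangle\ge0$ whenever $u\in Mx$ and $v\in My$. It is *m-accretive* if, in addition, each resolvent $J_\lambda=(I+\lambda M)^{-1}$, $\lambda>0$, is defined on all of $B$. The resolvents are nonexpansive.

Our standing hypothesis is the following.

**(H)** $S:C\to B$ is $\alpha$-inverse-strongly accretive, $M$ is m-accretive, $T:C\to B$ is a $\kappa$-strict pseudocontraction, and
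$$\Omega:=Fix(T)\cap(S+M)^{-1}(0)\ne\emptyset.$$
Moreover, $Q$ is a nonexpansive retraction onto $C$ from a convex set containing $C\cup Dom(M)\cup T(C)$.

For example, $Q$ may be a sunny nonexpansive retraction of $B$ onto $C$. If $Dom(M)\cup T(C)\subset C$, one may take $Q=I$. We study the algorithm
$$x_0\in C,\qquad x_{n+1}=Q\Big((1-\alpha_n)J_{\lambda_n}(x_n-\lambda_nSx_n)+\alpha_n\big((1-\beta_n)x_n+\beta_nTx_n\big)\Big),\tag{1.2}$$
where $\alpha_n,\beta_n\in[0,1]$ and $\lambda_n>0$.

Yuan [1, Theorem 3.1] proved that (1.2) converges weakly to a point of $\Omega$ if $B$ is 2-uniformly smooth with constant $\Upsilon$ and $\alpha_n,\beta_n,\lambda_n$ stay in compact subsets of $(0,1)$, $(0,\kappa/\Upsilon^2]$, $(0,\alpha/\Upsilon^2)$, respectively. The role of 2-uniform smoothness is to make the forward step $I-\lambda S$ nonexpansive; see also [2, 3]. This hypothesis excludes $L^p$ for $1<p<2$.

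López, Martín-Márquez, Wang and Xu [4] treated forward-backward splitting in $q$-uniformly smooth spaces; see also [5]. They replace (1.1) by an inequality of order $q$, which is stronger for $q<2$ and again makes the forward step nonexpansive. For a single strict pseudocontraction, Marino and Xu [6] asked for weak convergence in the setting of Reich's theorem [7], namely uniform convexity and a Fréchet differentiable norm. Results in this direction appear in [8, 9]. Sipoş [10] showed that the extra condition used in [9] is equivalent to 2-uniform smoothness.

Once a resolvent is present, simply shortening the steps meets an obstacle. In a $q$-uniformly smooth space, the usual estimate of the forward step calls for $\sum\lambda_n^q<\infty$. The backward step needs $\sum\lambda_n^2=\infty$, even in the Euclidean plane [11].

Our aim is to remove 2-uniform smoothness while keeping both the iteration (1.2) and the operator class (1.1). We prove four results.

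1. If $B$ is uniformly smooth, (1.2) converges weakly when long steps of small weight alternate with short steps (Theorem 3.1). The contraction of each short step absorbs the expansion of the preceding long step, up to a summable error. The parameters are predetermined if $Dom(M)\subset C$, and depend on the residuals in general. The constants $\alpha$ and $\kappa$ need not be known.
2. If $C=B$, uniform smoothness is unnecessary. One explicit choice, with $\alpha_n=1/2$ and nonincreasing steps, works in all the spaces considered here (Theorem 3.3).
3. In the 2-uniformly smooth case, Yuan's lower bounds on $\alpha_n$, $1-\alpha_n$ and $\beta_n$ can be replaced by the divergence of two series, provided $\sup\alpha_n\beta_n<\kappa/\Upsilon^2$. Both divergence conditions are necessary (Theorem 3.4). This contains [1, Theorem 3.1].
4. If $B$ is not 2-uniformly smooth, no parameter sequence with $\inf\lambda_n>0$ works for all problems (Theorem 3.5). Thus the short steps in the first result cannot be avoided.

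Section 2 contains the lemmas. Section 3 contains the theorems and an application to variational inequalities.

## 2. PRELIMINARIES

The modulus of smoothness of $B$ is
$$\rho(t)=\sup\big\{\tfrac12(\|x+y\|+\|x-y\|)-1:\ \|x\|=1,\ \|y\|\le t\big\}.$$
It is convex and nondecreasing, and $0\le\rho(t)\le t$. The space is *uniformly smooth* if $\rho(t)/t\to0$ as $t\to0$. In that case $j$ is uniformly continuous on bounded sets. The space is *$q$-uniformly smooth* if $\rho(t)\le ct^q$ for some $c$. By [12], 2-uniform smoothness is equivalent to the existence of $\Upsilon>0$ such that
$$\|x+y\|^2\le\|x\|^2+2\langle y,j(x)\rangle+2\Upsilon^2\|y\|^2,\quad\forall x,y\in B.\tag{2.1}$$

Assume (H), and put
$$F_\lambda=J_\lambda(I-\lambda S),\qquad U=I-T,\qquad T_\beta=I-\beta U,$$
$$r_1(x)=\|x-F_1x\|,\qquad r_2(x)=\|Ux\|,\qquad r=r_1+r_2.$$
These three residuals are Lipschitz on $C$. Their zero sets are $(S+M)^{-1}(0)$, $Fix(T)$ and $\Omega$, respectively.

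If $\xi=F_\lambda x$, then $(x-\xi)/\lambda-Sx\in M\xi$, so $\xi=J_\mu\big(\xi+\frac\mu\lambda(x-\xi)-\mu Sx\big)$ for every $\mu>0$. Hence $\|F_\mu x-\xi\|\le|1-\mu/\lambda|\,\|x-\xi\|$, which gives the standard comparison
$$\|x-F_\mu x\|\le\big(1+|1-\mu/\lambda|\big)\|x-F_\lambda x\|.\tag{2.2}$$
Write (1.2) as $x_{n+1}=P_nx_n$. By (2.2),
$$\|P_nx-x\|\le(1-\alpha_n)(2+\lambda_n)r_1(x)+\alpha_n\beta_nr_2(x),\quad\forall x\in C.\tag{2.3}$$

We use three published results.

**Lemma 2.1** ([12]). *For each $R>0$, there is a continuous strictly increasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ such that*
$$\|au+(1-a)v\|^2\le a\|u\|^2+(1-a)\|v\|^2-a(1-a)\varphi(\|u-v\|)$$
*whenever $\|u\|,\|v\|\le R$ and $a\in[0,1]$.*

**Lemma 2.2** ([13]). *If $N:B\to B$ is nonexpansive, $u_n\rightharpoonup p$ and $u_n-Nu_n\to0$, then $Np=p$.*

**Lemma 2.3** ([14]). *Let $N$ be a nonexpansive self-mapping of a bounded convex set $D\subset B$. Let $v_0\in D$ and $v_{n+1}=a_nv_n+(1-a_n)Nv_n$, where $a_n\in(0,1)$. Then, for $m\ge1$,*
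$$\|v_m-Nv_m\|\le \operatorname{diam}(D)\Big(\pi\sum_{n<m}a_n(1-a_n)\Big)^{-1/2}.$$

The next lemma measures how far a forward step is from being nonexpansive.

**Lemma 2.4.** *Let $G:C\to B$ satisfy (1.1). For $x,y\in C$, put $d=\|x-y\|$ and $h=Gx-Gy$.*

(a) *If $0\le t\le\gamma$, then $\|x-y-th\|^2\le(1+8\rho(t/\gamma))d^2-\gamma t\|h\|^2$.*

(b) *If $C=B$ and $0\le t\le\gamma/2$, then $\|x-y-th\|^2\le(1+9(t/\gamma)^3)d^2-\frac14\gamma t\|h\|^2$.*

*Proof.* We may assume $d>0$. Put $\theta=t/\gamma$.

(a) Let $u=(x-y)/d$, $v=th/d$ and $s=\gamma t\|h\|^2/d^2\in[0,1]$. Then $\|v\|\le\theta$ and $\|u+v\|\ge1+\langle v,j(u)\rangle\ge1+s$. Thus $\|u-v\|\le1-s+2\rho(\theta)$. Since $\rho(\theta)\le1$, squaring gives $\|u-v\|^2\le1-s+8\rho(\theta)$.

(b) Let $u=x-th$ and $h'=Gu-Gy$. Then $\|h-h'\|\le\theta\|h\|$, $\|h'\|\ge\|h\|/2$ and $\|u-y\|\le3d/2$. Applying (1.1) to $u$ and $y$, we obtain
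$$d^2\ge\|u-y\|^2+2t\langle h,j(u-y)\rangle\ge\|u-y\|^2+\tfrac12\gamma t\|h\|^2-3t\theta\|h\|d.$$
Finally, $3t\theta\|h\|d\le\frac14\gamma t\|h\|^2+9\theta^3d^2$. $\square$

Since $F_1$ and $T$ need not be nonexpansive, we also need a demiclosedness result for them. The induction on convex hulls in its proof goes back to Browder [13].

**Lemma 2.5.** *Suppose that $B$ is uniformly smooth or that $C=B$. Let $l\in\{1,2\}$. If $u_n\in C$, $u_n\rightharpoonup p$ and $r_l(u_n)\to0$, then $r_l(p)=0$.*

*Proof.* We first show that $Gu_n\to0$ implies $Gp=0$ for every $G$ satisfying (1.1). Let $d$ be the diameter of $\{u_n\}$. Take $x\ne y$ in its convex hull with $\|Gx\|,\|Gy\|\le\eta$. Let $w\in[x,y]$ and $f=j(x-y)/\|x-y\|$. Since $f(Gw-Gy)\ge0$,
$$\gamma\|Gx-Gw\|^2\le\|x-w\|f(Gx-Gw)\le\|x-w\|f(Gx-Gy)\le2d\eta.$$
So $\|Gw\|\le\psi(\eta):=\eta+\sqrt{2d\eta/\gamma}$.

Given $\eta_0>0$, choose $\eta_i>0$ and $n_1<n_2<\cdots$ with $\psi(\eta_i)\le\eta_{i-1}$ and $\|Gu_{n_i}\|\le\eta_i$. Downward induction on $i$ gives $\|Gw\|\le\eta_{i-1}$ for all $w\in\operatorname{conv}\{u_{n_i},\dots,u_{n_m}\}$. By Mazur's theorem and continuity, $\|Gp\|\le\eta_0$. Hence $Gp=0$. Taking $G=U$ settles the case $l=2$.

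For $l=1$, fix $z\in\Omega$ and put $G=S-Sz$ and $\xi_n=F_1u_n$. We have $u_n-\xi_n-Su_n\in M\xi_n$ and $-Sz\in Mz$, so
$$\langle Gu_n,j(\xi_n-z)\rangle\le\langle u_n-\xi_n,j(\xi_n-z)\rangle\to0.$$
If $B$ is uniformly smooth, we may replace $\xi_n$ by $u_n$ on the left with error $o(1)$. If $C=B$, we may instead replace $u_n$ by $\xi_n$. In either case (1.1) yields $Gu_n\to0$, and therefore $Sp=Sz$. The nonexpansive mapping $N=J_1(\,\cdot-Sz)$ satisfies $u_n-Nu_n\to0$. Lemma 2.2 gives $p=Np=F_1p$. $\square$

The following functional is modelled on the $K$-functional of interpolation theory. It is comparable to $r_1$ and almost decreases along the iteration.

**Lemma 2.6.** *Suppose that $Dom(M)\subset C$, and let $L=2+1/\alpha$. For $0<\mu\le1$, define a 1-Lipschitz function on $C$ by*
$$E_\mu(x)=\inf_{y\in C}\big(\|x-y\|+\mu^{-1}\|y-F_\mu y\|\big).$$

(a) *If $0<\nu\le\mu$, then $E_\nu\le(1+(L-1)(\mu-\nu))E_\mu$.*

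(b) *$L^{-1}r_1\le E_\mu\le Lr_1$.*

(c) *Let $F_\mu$ be $\ell$-Lipschitz with $\ell\ge1$, and let $V=(1-a)I+aF_\mu$ with $0<a\le1$. Then $E_\mu(Vx)\le\ell E_\mu(x)$.*

*Proof.* (a) Given $y\in C$, put $\xi=F_\mu y$, $v=\|y-\xi\|/\mu$ and $y'=\xi+\frac\nu\mu(y-\xi)\in C$. Then $\|y-y'\|=(\mu-\nu)v$ and $\xi=J_\nu(y'-\nu Sy)$. Consequently,
$$\nu^{-1}\|y'-F_\nu y'\|\le v+\|Sy-Sy'\|\le v+(\mu-\nu)v/\alpha.$$
Use $y'$ in the infimum defining $E_\nu(x)$.

(b) By (a), $E_\mu\le LE_1\le Lr_1$. The function $r_1$ is $L$-Lipschitz, and $r_1(y)\le\mu^{-1}\|y-F_\mu y\|$ by (2.2). This gives the other inequality.

(c) The mapping $V:C\to C$ is $\ell$-Lipschitz, and
$$\|Vy-F_\mu Vy\|=a^{-1}\|Vy-V^2y\|\le\ell\|y-F_\mu y\|.$$
Use $Vy$ in the infimum defining $E_\mu(Vx)$. $\square$

For nonnegative sequences, we say that $\{c_k\}$ *controls* $\{t_k\}$ if
$$\sum_kc_k=\infty\qquad\text{and}\qquad\sum_{k:\,t_k\ge\eta}c_k<\infty\quad\text{for every }\eta>0.$$

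**Lemma 2.7.** *Let $\{c_k\}$ control $\{t_k\}$. Suppose that $\limsup(t_{k+1}-t_k)\le0$ and $t_{k+1}\le t_k+Kc_k+h_k$, where $K,h_k\ge0$ and $\sum h_k<\infty$. Then $t_k\to0$.*

*Proof.* Fix $\eta>0$. Then $t_k<\eta$ infinitely often. For large $k$ with $t_k\ge\eta$, let $i<k$ be the last index with $t_i<\eta$. As $k\to\infty$, also $i\to\infty$, and
$$t_k\le t_{i+1}+\sum_{i<m<k}(Kc_m+h_m)\le\eta+o(1).\qquad\square$$

We call a sequence of mappings $W_k:C\to C$ *stable* if each $W_k$ fixes every point of $\Omega$ and there are $e_k\ge0$ with $\sum e_k<\infty$ such that
$$\|W_kx-W_ky\|^2\le\|x-y\|^2+e_k\max\{\|x-z\|,\|y-z\|\}^2,\quad\forall x,y\in C,\ z\in\Omega.$$
Put $W_{m,n}=W_{n-1}\cdots W_m$ and $W_{m,m}=I$. Taking $y=z$ shows that the mappings $W_{m,n}$ are uniformly bounded on bounded sets, and that the distance from an orbit to any $z\in\Omega$ converges. It follows that
$$\|W_{m,n}x-W_{m,n}y\|\le\|x-y\|+o(1)\quad\text{as }m\to\infty,\tag{2.4}$$
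uniformly for $n\ge m$ and for $x,y$ in a bounded set.

The next lemma gives weak convergence even if neither residual is known to tend to zero. Step 1 localizes an argument of Reich [7]. The stopping index in Step 2 is a device from the theory of unrestricted products; compare [15].

**Lemma 2.8.** *Suppose that $B$ is uniformly smooth or that $C=B$. Let $\{W_k\}$ be stable and let $w_{k+1}=W_kw_k$. Assume that $w_{k+1}-w_k\to0$ and $\min\{r_1(w_k),r_2(w_k)\}\to0$. Assume also that, for each $l\in\{1,2\}$, one of the following holds:*

(a) *$r_l(w_k)\to0$;*

(b) *some sequence $\{c_k\}$ controls $\{r_l(w_k)\}$, and $\|W_kp-p\|=O(c_k)$ for each zero $p$ of $r_{3-l}$.*

*Then $\{w_k\}$ converges weakly to a point of $\Omega$.*

*Proof.* **Step 1.** Let $n_i\ge m_i\to\infty$ and $V_i=W_{m_i,n_i}$. We show that if $w_{m_i}\rightharpoonup p$, $w_{n_i}\rightharpoonup z\in\Omega$ and $V_ip\to p$, then $p=z$.

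Let $d=\lim\|w_k-z\|$. Fix $t\in(0,1)$ and put
$$y_i=z+t(w_{m_i}-z),\qquad u_i=\frac{V_iy_i-z}{t},\qquad v_i=\frac{w_{n_i}-V_iy_i}{1-t}.$$
By (2.4), $\limsup\|u_i\|\le d$ and $\limsup\|v_i\|\le d$. The norm of $tu_i+(1-t)v_i=w_{n_i}-z$ tends to $d$, so Lemma 2.1 gives $u_i-v_i\to0$. Hence $u_i\rightharpoonup0$, that is, $V_iy_i\rightharpoonup z$. Using (2.4) again,
$$\|z-p\|\le\liminf_i\|V_iy_i-V_ip\|\le\limsup_i\|z-p+t(w_{m_i}-z)\|.$$
If $p\ne z$, Fréchet differentiability of the norm at $z-p$ shows that the right side equals $(1-t)\|z-p\|+o(t)$ as $t\to0$. This is impossible for small $t$.

**Step 2.** We show that every weak cluster point $p$ lies in $\Omega$.

Choose $l$ and a subsequence such that $w_{m_i}\rightharpoonup p$ and $r_{3-l}(w_{m_i})\to0$. By Lemma 2.5, $r_{3-l}(p)=0$. If (a) holds for $l$, the same lemma gives $p\in\Omega$.

Suppose that (b) holds. Passing to a further subsequence, we may assume that $\min\{r_1(w_k),r_2(w_k)\}<1/i$ for $k\ge m_i$, and that
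$$\sum\{c_k:\ k\ge m_i,\ r_l(w_k)\ge1/i\}\le1/i.$$
Let $n_i$ be the first $k\ge m_i$ with $r_l(w_k)<1/i$. It exists because $\sum c_k=\infty$, and we have $\sum_{m_i\le k<n_i}c_k\le1/i$. Either $n_i=m_i$ or $r_{3-l}(w_{n_i-1})<1/i$. Since $w_{k+1}-w_k\to0$, it follows that $r(w_{n_i})\to0$. By Lemma 2.5, we may assume that $w_{n_i}\rightharpoonup z\in\Omega$.

For $v$ in a bounded set and $k$ large, stability and (b) give a constant $K$ with
$$\|W_kv-p\|^2\le\|v-p\|^2+K(e_k+c_k).$$
Summing along the orbit that starts from $p$ at time $m_i$, we obtain $W_{m_i,n_i}p\to p$. Step 1 yields $p=z\in\Omega$.

**Step 3.** Any two weak cluster points lie in $\Omega$, so they are fixed by every $W_k$. By Step 1 they coincide. Since $\{w_k\}$ is bounded and $B$ is reflexive, the lemma follows. $\square$

## 3. MAIN RESULTS

A *double step with parameters $(\varepsilon,\mu)$* consists of two consecutive steps of (1.2) with
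$$(\alpha_{2k},\beta_{2k},\lambda_{2k})=(1-\varepsilon,\varepsilon,1),\qquad(\alpha_{2k+1},\beta_{2k+1},\lambda_{2k+1})=(\tfrac12,\varepsilon,\mu).$$

**Theorem 3.1.** *Let $B$ be uniformly convex and uniformly smooth, and assume (H). Let $0<\varepsilon_k\le\mu_k\le\frac12$, where $\{\mu_k\}$ is nonincreasing and tends to zero. Suppose that*
$$\sum_k\varepsilon_k=\infty,\qquad\sum_k\frac{\varepsilon_k^2}{\mu_k}<\infty,\qquad\sum_k\rho(c\mu_k)<\infty\quad\forall c>0.\tag{3.1}$$
*Generate $\{x_n\}$ by double steps, under either of the following rules.*

(i) *$Dom(M)\subset C$, and the $k$-th double step has parameters $(\varepsilon_k,\mu_k)$.*

(ii) *$Dom(M)$ is arbitrary. Let $i(k)$ be the least integer $i\ge0$ with $r(x_{2k})\ge2^{-i}$, and put $i(k)=0$ if $r(x_{2k})=0$. Let $m(k)$ be the number of indices $k'<k$ with $i(k')=i(k)$. The $k$-th double step has parameters $\big(2^{-i(k)}\varepsilon_{m(k)},\,2^{-i(k)}\mu_{m(k)}\big)$.*

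*Then $\{x_n\}$ converges weakly to a point of $Fix(T)\cap(S+M)^{-1}(0)$.*

*Proof.* We proceed in four steps.

**Step 1.** We estimate one double step.

Let $0<\varepsilon\le\mu\le\min\{\alpha,\kappa,\frac12\}$ and $c=\max\{1/\alpha,1/\kappa\}$. The double step is $W=P'P$, where
$$P=Q\big(\varepsilon F_1+(1-\varepsilon)T_\varepsilon\big),\qquad P'=Q\big(\tfrac12F_\mu+\tfrac12T_\varepsilon\big).$$
In this step, $K$ denotes constants depending only on $\alpha$ and $\kappa$. Fix $x,y\in C$ and $z\in\Omega$. Put $R=\max\{\|x-z\|,\|y-z\|\}$ and
$$\sigma=\|Sx-Sy\|,\qquad\sigma'=\|SPx-SPy\|.$$
By (2.3), both $\|Px-x\|$ and $\|Py-y\|$ are at most $K\varepsilon R$. Hence $\sigma\le\sigma'+K\varepsilon R$. Also,
$$\|F_1x-F_1y\|^2\le(\|x-y\|+\sigma)^2\le\|x-y\|^2+KR\sigma.$$
Take $\varphi$ from Lemma 2.1 for any ball containing $F_1x-F_1y$ and $T_\varepsilon x-T_\varepsilon y$, and set
$$\Gamma=\kappa\|Ux-Uy\|^2+\varphi\big(\|(F_1x-F_1y)-(T_\varepsilon x-T_\varepsilon y)\|\big).$$
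Lemmas 2.1 and 2.4(a) give
$$\begin{aligned}
\|Px-Py\|^2&\le\|x-y\|^2+K\varepsilon R\sigma+K\rho(c\mu)R^2-\tfrac12\varepsilon\Gamma,\\
\|Wx-Wy\|^2&\le\|Px-Py\|^2+K\rho(c\mu)R^2-\tfrac12\alpha\mu\sigma'^2.
\end{aligned}$$
The last term absorbs the expansion of the long step, because
$$K\varepsilon R\sigma'-\tfrac12\alpha\mu\sigma'^2\le\frac{K^2\varepsilon^2R^2}{2\alpha\mu}.$$
Since also $\varepsilon^2\le\varepsilon^2/\mu$, we conclude that
$$\|Wx-Wy\|^2\le\|x-y\|^2+K\Big(\frac{\varepsilon^2}{\mu}+\rho(c\mu)\Big)R^2-\tfrac12\varepsilon\Gamma.\tag{3.2}$$

**Step 2.** We show that the double steps form a stable sequence.

Put $w_k=x_{2k}$. Let $(\hat\varepsilon_k,\hat\mu_k)$ be the parameters actually used along this orbit. We regard them as fixed numbers and denote the corresponding mappings by $W_k$. Under either rule,
$$\hat\mu_k\to0,\qquad\sum_k\Big(\frac{\hat\varepsilon_k^2}{\hat\mu_k}+\rho(c\hat\mu_k)\Big)<\infty.$$
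Under (i), this is assumed. Under (ii), the map $k\mapsto(i(k),m(k))$ is injective. Hence $\hat\mu_k\to0$, and by convexity of $\rho$ the sum is at most
$$\sum_{i\ge0}2^{-i}\sum_m\Big(\frac{\varepsilon_m^2}{\mu_m}+\rho(c\mu_m)\Big).$$
From now on we consider only indices so large that Step 1 applies. By (3.2), $\{W_k\}$ is stable, so $\{w_k\}$ is bounded. Taking $x=w_k$ and $y=z$ in (3.2), with a single function $\varphi$ for all $k$, gives
$$\sum_k\hat\varepsilon_k\Big(r_2(w_k)^2+\varphi\big(\|F_1w_k-T_{\hat\varepsilon_k}w_k\|\big)\Big)<\infty.$$
Since $T_{\hat\varepsilon_k}w_k-w_k\to0$, this implies
$$\sum_{k:\,r(w_k)\ge\eta}\hat\varepsilon_k<\infty,\quad\forall\eta>0.\tag{3.3}$$

**Step 3.** We show that $r(w_k)\to0$ under (ii), and that $r_1(w_k)\to0$ under (i).

Consider (ii). If some $w_k$ lies in $\Omega$, the sequence is eventually constant. Otherwise, suppose that $i(k)$ takes some value $i$ infinitely often. On those indices $r(w_k)\ge2^{-i}$, and the sum of the $\hat\varepsilon_k$ is $2^{-i}\sum_m\varepsilon_m=\infty$. This contradicts (3.3). Thus $i(k)\to\infty$, and so $r(w_k)\to0$.

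Consider (i). Put $t_k=E_{\mu_k}(w_k)$ and $V_k=\frac12(I+F_{\mu_k})$. Constants may now depend on the orbit. Since $V_kw_k\in C$ and $\|x_{2k+1}-w_k\|=O(\varepsilon_k)$,
$$\|w_{k+1}-V_kw_k\|\le\|V_kx_{2k+1}-V_kw_k\|+\tfrac12\varepsilon_k\|Ux_{2k+1}\|\le K\varepsilon_k.$$
By Lemma 2.4(a), $F_{\mu_k}$ is $(1+4\rho(c\mu_k))$-Lipschitz. Lemma 2.6 therefore yields
$$t_{k+1}\le\big(1+L(\mu_k-\mu_{k+1})\big)\big((1+4\rho(c\mu_k))t_k+K\varepsilon_k\big).$$
As $\{t_k\}$ is bounded, we get $t_{k+1}\le t_k+K\varepsilon_k+h_k$ with $h_k\ge0$ summable. By (3.3) and Lemma 2.6(b), $\{\varepsilon_k\}$ controls $\{t_k\}$. Lemma 2.7 gives $t_k\to0$, and hence $r_1(w_k)\to0$.

**Step 4.** We conclude by Lemma 2.8.

By (2.3), $x_{2k+1}-w_k\to0$. Thus $r_1(x_n)\to0$, and (2.3) also gives $w_{k+1}-w_k\to0$. Under (ii), alternative (a) of Lemma 2.8 holds for both residuals.

Under (i), alternative (a) holds for $r_1$, and $\{\varepsilon_k\}$ controls $\{r_2(w_k)\}$ by (3.3). If $r_1(p)=0$, each half of the $k$-th double step moves $p$ by at most $\varepsilon_kr_2(p)$. These mappings are uniformly Lipschitz, so $\|W_kp-p\|=O(\varepsilon_k)$. Hence (b) holds for $r_2$.

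In both cases $\{w_k\}$, and therefore $\{x_n\}$, converges weakly to a point of $\Omega$. $\square$

**Remark 3.2.** Admissible parameters exist in every uniformly smooth space. Choose integers $2\le N_1<N_2<\cdots$ with $N_i\rho(i/N_i)\le2^{-i}$. Let $\{\mu_k\}$ list each number $1/N_i$ exactly $N_i$ times, and put $\varepsilon_k=\mu_k/(1+\mu_0+\dots+\mu_k)$. The last condition in (3.1) holds by construction, and the first two follow from the Abel–Dini theorem.

If $B$ is $q$-uniformly smooth for some $q>1$, as is every $L^p$ with $1<p<\infty$, one may simply take
$$\mu_k=\frac1{k+3},\qquad\varepsilon_k=\frac1{(k+3)\log(k+3)}.\tag{3.4}$$
Rule (ii) needs no additional operator evaluations, since $F_1x_{2k}$ and $Tx_{2k}$ are computed in any case. We do not know whether rule (i) works without the assumption $Dom(M)\subset C$.

For operators defined on the whole space, we need neither uniform smoothness nor alternating steps.

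**Theorem 3.3.** *Let $B$ be uniformly convex with a Fréchet differentiable norm, and assume (H) with $C=B$. Partition the nonnegative integers into consecutive blocks $I_k=[n_k,n_{k+1})$ of lengths $N_k$. Let $\lambda_n=\mu_k$ for $n\in I_k$, where $\{\mu_k\}\subset(0,1]$ is nonincreasing. Suppose that $0<\inf\alpha_n\le\sup\alpha_n<1$ and*
$$N_k\mu_k^2\to\infty,\qquad\sum_kN_k\mu_k^3<\infty,$$
$$\sum_n\beta_n=\infty,\qquad\sum_n\beta_n^3<\infty,\qquad\sup_k\sum_{n\in I_k}\beta_n<\infty.$$
*Then the sequence (1.2) converges weakly to a point of $\Omega$. In particular, this holds for*
$$\alpha_n=\tfrac12,\qquad\beta_n=\frac1{n+2},\qquad\lambda_n=2^{-k}\quad(5^k\le n+1<5^{k+1}).$$

*Proof.* Discard finitely many blocks so that Lemma 2.4(b) applies to both forward steps. Then
$$\|P_nx-P_ny\|^2\le\big(1+K(\lambda_n^3+\beta_n^3)\big)\|x-y\|^2-\tfrac14\kappa\alpha_n\beta_n\|Ux-Uy\|^2.$$
Thus $\{P_n\}$ is stable, $\{x_n\}$ is bounded, and $\sum\beta_nr_2(x_n)^2<\infty$. By the Cauchy–Schwarz inequality,
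$$s_k:=\sum_{n\in I_k}\beta_nr_2(x_n)\to0.$$

The mapping $F_{\mu_k}$ is $\ell_k$-Lipschitz with $\ell_k=1+9(\mu_k/\alpha)^3$, and $N_k(\ell_k-1)\to0$. Fix $z\in\Omega$ and a closed ball $D$ with centre $z$ and radius $R$ containing $\{x_n\}$. The mapping
$$G_kx=z+\ell_k^{-1}(F_{\mu_k}x-z)$$
is a nonexpansive self-mapping of $D$. On $D$, it differs from $F_{\mu_k}$ by at most $(\ell_k-1)R$.

Starting from $v_{n_k}=x_{n_k}$, define $v_{n+1}=\alpha_nv_n+(1-\alpha_n)G_kv_n$ for $n\in I_k$, and call the last point $y_k$. Then
$$\|x_{n+1}-v_{n+1}\|\le\|x_n-v_n\|+(\ell_k-1)R+\beta_nr_2(x_n),$$
so $x_{n_{k+1}}-y_k\to0$. Lemma 2.3 gives
$$\mu_k^{-1}\|y_k-F_{\mu_k}y_k\|\le\frac{K}{\mu_k\sqrt{N_k}}+K\mu_k^2\to0.$$
Hence $E_{\mu_k}(x_{n_{k+1}})\to0$, and Lemma 2.6(a) gives $E_{\mu_k}(x_{n_k})\to0$. By Lemma 2.6(c),
$$\max_{n\in I_k}E_{\mu_k}(x_n)\le\ell_k^{N_k}\big(E_{\mu_k}(x_{n_k})+s_k\big)\to0.$$
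Therefore $r_1(x_n)\to0$. By (2.3), $x_{n+1}-x_n\to0$, and alternative (b) of Lemma 2.8 holds for $r_2$ with $c_n=\beta_n$. That lemma completes the proof. $\square$

We next return to the setting of [1] and relax the conditions on the weights.

**Theorem 3.4.** *Let $B$ be uniformly convex and satisfy (2.1), and assume (H). Suppose that*
$$0<\lambda\le\lambda_n\le\lambda'<\frac{\alpha}{\Upsilon^2},\qquad\beta_n\le\frac{\kappa}{\Upsilon^2},\qquad\sup_n\alpha_n\beta_n<\frac{\kappa}{\Upsilon^2}.$$
*If*
$$\sum_n(1-\alpha_n)=\infty\qquad\text{and}\qquad\sum_n\alpha_n\beta_n=\infty,$$
*then the sequence (1.2) converges weakly to a point of $\Omega$. If either series converges, this conclusion fails for some $x_0$ and some data satisfying (H) with the same $\alpha$ and $\kappa$.*

*Proof.* Put $a_n=1-\alpha_n$, $b_n=\alpha_n\beta_n$ and $\xi_n=F_{\lambda_n}x_n$. By (2.1), the mappings $I-\lambda_nS$, $T_{\beta_n}$ and $P_n$ are nonexpansive. Fix $z\in\Omega$. By Lemma 2.1 and (2.1), the summable quantity $\|x_n-z\|^2-\|x_{n+1}-z\|^2$ is at least
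$$a_n\big(\|x_n-z\|^2-\|\xi_n-z\|^2\big)+2b_n(\kappa-\Upsilon^2\beta_n)r_2(x_n)^2+a_n\alpha_n\varphi(\|\xi_n-T_{\beta_n}x_n\|).\tag{3.5}$$
All three terms are nonnegative.

We estimate the first term as in [1, 4]. Let $u=x_n-z-\lambda_n(Sx_n-Sz)$ and $v=\xi_n-z$. Accretivity gives $\|v\|\le\|(u+v)/2\|$, so $\|v\|^2\le\|u\|^2-\frac12\varphi(\|u-v\|)$. Therefore
$$\|x_n-z\|^2-\|\xi_n-z\|^2\ge2\lambda(\alpha-\Upsilon^2\lambda')\|Sx_n-Sz\|^2+\tfrac12\varphi\big(\|x_n-\xi_n-\lambda_n(Sx_n-Sz)\|\big).$$
By (2.2), the right side is bounded away from zero on the indices with $r_1(x_n)\ge\eta$. Hence $\{a_n\}$ controls $\{r_1(x_n)\}$.

Choose $\theta\in(0,1)$ with $b_n\le\theta^2\kappa/\Upsilon^2$ for all $n$. If $\beta_n\le\theta\kappa/\Upsilon^2$, the second term of (3.5) is at least $2(1-\theta)\kappa b_nr_2(x_n)^2$. On the remaining indices $a_n\ge1-\theta$, so $r_1(x_n)\to0$ and $x_n-\xi_n\to0$ along them. For large such $n$ with $r_2(x_n)\ge\eta$, the third term is at least
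$$(1-\theta)\,b_n\,\varphi\big(\theta\kappa\eta/(2\Upsilon^2)\big).$$
Hence $\{b_n\}$ controls $\{r_2(x_n)\}$.

It follows that $a_nr_1(x_n)+b_nr_2(x_n)\to0$. By (2.3), $x_{n+1}-x_n\to0$ and $\|x_{n+1}-x_n\|\le K(a_n+b_n)$. Lemma 2.7 with $c_n=a_n+b_n$ gives $\min\{r_1(x_n),r_2(x_n)\}\to0$. By (2.3) again, alternative (b) of Lemma 2.8 holds for $r_1$ with $c_n=a_n$, and for $r_2$ with $c_n=b_n$. This proves convergence.

For necessity, let $C=B$ and $x_0\neq0$. If $\sum a_n<\infty$, take $S=0$ and $M=T=I$. Then $x_{n+1}=\big(1-\frac{a_n\lambda_n}{1+\lambda_n}\big)x_n$. If $\sum b_n<\infty$, take $S=M=0$ and $T=(1-c)I$ with $c=\min\{\frac12,\frac1\kappa\}$. Then $x_{n+1}=(1-cb_n)x_n$. In both cases $\Omega=\{0\}$, while $\{x_n\}$ has a nonzero limit. $\square$

Outside 2-uniformly smooth spaces, no choice of weights compensates for step sizes bounded away from zero.

**Theorem 3.5.** *Let $B$ be uniformly convex with a Fréchet differentiable norm, but not 2-uniformly smooth. For any $\alpha,\kappa,\lambda>0$, there are $\theta>0$ and data satisfying (H) with the following properties. The set $C$ is a line, $Q$ is a norm-one linear projection, $T=I$, and $\Omega=\{0\}$. Every sequence (1.2) with $\lambda_n\ge\lambda$ for all $n$ satisfies*
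$$\|x_{n+1}\|\ge\big(1+\theta(1-\alpha_n)\big)\|x_n\|.$$

*Proof.* For unit vectors $e\in B$ and $g\in B^*$, let $\eta(e,g)$ be the norm of the restriction of $g$ to $\ker j(e)$. Suppose that there is $c>0$ with $1-g(e)\ge c\,\eta(e,g)^2$ for all such $e$ and $g$. Then, for $h\in\ker j(e)$,
$$\|e+h\|=\sup_{\|g\|=1}g(e+h)\le\sup_{\eta\ge0}\big(1-c\eta^2+\eta\|h\|\big)=1+\frac{\|h\|^2}{4c}.$$
Any $y$ with $\|y\|\le t\le\frac12$ can be written as $y=se+h$, where $|s|\le t$, $h\in\ker j(e)$ and $\|h\|\le2t$. Homogeneity gives $\|e\pm y\|\le1\pm s+2t^2/c$. So $\rho(t)\le2t^2/c$ for $t\le\frac12$, and $B$ is 2-uniformly smooth, contrary to the hypothesis.

Fix $0<\tau<\lambda/((1+\lambda)(1+4\alpha))$. By the preceding paragraph, there are $e$ and $g$ such that, with $\eta=\eta(e,g)\in(0,1]$,
$$\delta:=1-g(e)<\tau^2\eta^2.$$
Let $f=j(e)$. By reflexivity, there is $h\in\ker f$ with $\|h\|=\tau\eta$ and $g(h)=-\tau\eta^2$. Put $\omega=4\alpha\tau^2\eta^2$, so that $\omega\le\tau\eta$. Define
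$$C=\mathbb Re,\qquad Qx=f(x)e,\qquad S(te)=t(h+\omega e),\qquad Mx=x-g(x)e.$$
The operator $S$ is $\alpha$-inverse-strongly accretive, because $\alpha\|h+\omega e\|^2\le\omega=f(Se)$. The operator $M$ is m-accretive, because $I-M$ is linear of norm one.

For $s\ge\lambda$, the point $\xi=F_se$ satisfies
$$(1+s)\xi-sg(\xi)e=(1-s\omega)e-sh.$$
Applying $g$ and $f$ gives
$$(1+s\delta)g(\xi)=(1-s\omega)(1-\delta)+s\tau\eta^2,\qquad(1+s)f(\xi)=1-s\omega+sg(\xi).$$
Eliminating $g(\xi)$, we obtain
$$f(\xi)-1=\frac{s}{1+s\delta}\Big(\frac{s\tau\eta^2}{1+s}-\delta-\omega\Big)\ge\frac{\lambda\tau\eta^2}{1+\lambda\delta}\Big(\frac{\lambda}{1+\lambda}-(1+4\alpha)\tau\Big)=:\theta>0.$$
In particular $F_se\ne e$, so $\Omega=\{0\}$ by linearity. Finally, (1.2) reads
$$x_{n+1}=\big(1+(1-\alpha_n)(f(F_{\lambda_n}e)-1)\big)x_n.\qquad\square$$

Weak and strong convergence agree on a line. Theorems 3.4 and 3.5 therefore give the following characterization.

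**Corollary 3.6.** *Let $B$ be uniformly convex with a Fréchet differentiable norm, and fix $\alpha,\kappa>0$. Then $B$ is 2-uniformly smooth if and only if there are parameter sequences with $\inf\lambda_n>0$ for which (1.2) converges weakly to a point of $\Omega$ for all data satisfying (H) and all $x_0\in C$.*

We end with an application to the variational inequality
$$\text{find }u\in C\text{ such that }\langle Su,j(y-u)\rangle\ge0,\quad\forall y\in C.\tag{3.6}$$
Aoyama, Iiduka and Takahashi [2] studied this problem in uniformly convex and 2-uniformly smooth spaces.

**Theorem 3.7.** *Let $B$ be uniformly convex and uniformly smooth, and let $Q$ be a sunny nonexpansive retraction of $B$ onto $C$. Let $S:C\to B$ be inverse-strongly accretive, and suppose that (3.6) has a solution. Take $\{\varepsilon_k\}$ and $\{\mu_k\}$ as in Theorem 3.1; in $L^p$, $1<p<\infty$, the choice (3.4) is admissible. For $x_0\in C$, define*
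$$x_{2k+1}=(1-\varepsilon_k)x_{2k}+\varepsilon_kQ(x_{2k}-Sx_{2k}),\qquad x_{2k+2}=\tfrac12x_{2k+1}+\tfrac12Q(x_{2k+1}-\mu_kSx_{2k+1}).$$
*Then $\{x_n\}$ converges weakly to a solution of (3.6).*

*Proof.* For $u\in C$, put
$$Mu=\{v\in B:\langle v,j(y-u)\rangle\le0\ \ \forall y\in C\},$$
and let $Mu=\emptyset$ for $u\notin C$. Adding the defining inequalities at two points shows that $M$ is accretive. A sunny nonexpansive retraction satisfies $\langle x-Qx,j(y-Qx)\rangle\le0$ for all $x\in B$ and $y\in C$ [16]. Hence $M$ is m-accretive, with $J_\lambda=Q$ for every $\lambda>0$ and $Dom(M)=C$. The zeros of $S+M$ are exactly the solutions of (3.6). Now apply Theorem 3.1(i) with $T=I$. $\square$
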